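# Mobile Power Injection Attacks on Linearized Radial Distribution Networks: A Depth–Length Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—Integral voltage control lets an attacker at one node double its static effect on the voltage. A recent planning method therefore limits the depth $D$ of a feeder, that is, its largest path reactance. This paper asks whether depth still controls the damage when the attacker may move the same power budget from node to node. We use the linearized dist-flow model with a uniform resistance-to-reactance ratio and unsaturated integral controllers. The answer is negative, even if the inverters are identical and only one node is attacked at each instant. Our main result bounds the worst voltage deviation per unit budget by an absolute constant times $\sqrt{D\Lambda}$, where $\Lambda$ is the total line reactance, for any number of nodes and any positive gains. Over feeders with at most $n$ nodes, at most $m$ compromised nodes, $\Lambda\le\rho D$, and gain ratio at most $\kappa$, the largest ratio of this deviation to $D$ has exact order $\sqrt{\min\{m,\rho,1+\ln(n\kappa)\}}$. The factor two is recovered in the limit of gains that decrease steeply away from the substation. For given gains, changing one coefficient makes the existing mixed-integer linear program safe against mobile attacks.

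**Index Terms**—Distribution network planning, mobile attacker, peak-to-peak gain, power injection attack.

## I. Introduction

Smart inverters regulate voltage from local measurements, and an adversary can turn this regulation against the grid. It withdraws power until the inverters have compensated, and then reverses its injection. Sasahara, Yamada, Imura, and Sandberg [1] showed that this signal is optimal against a single node of a linearized radial network. Its impact is twice the static one and depends only on the reactance between that node and the substation. Resilient planning then becomes a mixed-integer linear program (MILP) with a depth constraint.

Software vulnerabilities, however, are shared by many devices. An attacker who is limited in total power need not be limited in location. This leads to the question studied here:

*How much more damage can the same budget cause if the attacker may move it?*

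In a static linear model, moving gains nothing, because the best allocation puts the whole budget at one node. Under integral control, the attacker can leave a slow inverter displaced, move on to a faster one, and collect all the displacements at a single instant. The impact then depends on every branch and every gain. Moreover, the responses between distinct nodes change sign, so the monotonicity argument of [1] is unavailable.

Within the model of [1], the contributions are the following.

1. The impact per unit budget is $O(\sqrt{D\Lambda})$, uniformly in the gains and the number of nodes (Theorem 1). For a uniform conductor, $\Lambda$ is proportional to the cost minimized in [1]. The bound is thus the geometric mean of the planner's constraint and objective.
2. The worst case is determined up to absolute constants, jointly in four network parameters (Theorem 2). In particular, with at most $n$ nodes, the factor two becomes $\Theta(\sqrt n)$ for arbitrary gains and $\Theta(\sqrt{\log n})$ for identical gains.
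3. A planner can restore security either by an explicit margin (Corollary 1) or by ordering the gains along the feeder (Theorem 3).

### Related Work

Ju and Lin [2] showed that compromised inverters can double their impact by exploiting legitimate ones, and a learning agent reproduces this attack in [3]. Optimal single-node signals were derived for line grids in [4] and for radial grids in [1], which lists multiple targets as future work. Coordinated attacks on several devices have been optimized in steady state [5], [6]. For a given droop-controlled feeder, Pantazis, Boelen, and Chong [7] certify dynamic safety through linear matrix inequalities. To our knowledge, the dependence of a movable budget's impact on network structure has not been determined.

The closest mathematical result is due to Gupta, Balakrishnan, and Ramdas [8]. For gradient flows of quadratics, they show that the worst ratio of Euclidean path length to distance has order $\min\{\sqrt n,\sqrt{\log\mathrm{cond}}\}$, where $n$ is the dimension and $\mathrm{cond}$ is the condition number. Applied here, this gives bounds that grow with the system even on a line feeder, where Theorem 1 gives a constant. Our Lemma 5 is a variant of their upper bound, and Lemma 6 borrows their geometrically spaced rates. The proof of Theorem 1 combines classical tools: harmonic measure [9], resistor networks [10], and the long-path decomposition with doubled paths [11].

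### Organization

Sec. II states the problem. Sec. III proves the depth–length law, and Sec. IV determines the worst-case order. Sec. V treats planning, Sec. VI gives examples, and Sec. VII concludes.

## II. Modeling and Problem Description

### A. Distribution network model

Consider a tree with substation $0$ and a set $\Omega_{\rm L}$ of $n$ consumer nodes. Feeders that meet only at a substation do not interact, so we assume that exactly one line leaves node $0$.

Give line $(jk)$ a *length* $x_{jk}>0$ equal to twice its reactance. Write $[p,q]$ for the path between $p$ and $q$, and $d(p,q)$ for its length. Let $X(i,j)$ be the length of $[0,i]\cap[0,j]$. The matrix $X$ is positive definite [1, Lemma 2]. Define

$$d_i:=X(i,i),\qquad D:=\max_i d_i,\qquad \Lambda:=\sum_{(jk)}x_{jk}.$$

Node $j$ has an integral controller with gain $K_j>0$. Put $K:=\operatorname{diag}(K_j)$ and $\kappa:=K_{\max}/K_{\min}$.

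**Assumption 1.** The resistance-to-reactance ratio has a common value $\nu$ on all lines.

As derived in [1, Sec. III-B], the deviations from equilibrium then satisfy

$$\dot Q=-Ky,\qquad y=X(Q+a),\qquad Q(0)=0. \tag{1}$$

Here $y$ is the squared-voltage deviation, $Q$ is the inverters' reactive power, and $a=\nu a^p+a^q$ combines the malicious active and reactive powers. An apparent-power budget $C$ corresponds to a budget $C_0=C\sqrt{1+\nu^2}$ on $a$. By linearity we take $C_0=1$ until Sec. V.

### B. Attack model and resiliency metric

Let $\Omega_{\rm A}\subseteq\Omega_{\rm L}$ be a set of $m\ge1$ compromised nodes. A piecewise continuous signal $a$ supported on $\Omega_{\rm A}$ is a *mobile attack* if

$$\sup_t\sum_j|a_j(t)|\le1 .$$

It is a *stationary attack* if $\sum_j\sup_t|a_j(t)|\le1$. A stationary attack may vary in time, but its budget is divided among the nodes in advance. The attacks in [1] are stationary.

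Let $\Gamma_i$ be the supremum of $|y_i(t)|$ over all times and mobile attacks, and let $\Gamma:=\max_i\Gamma_i$. For $\Omega_{\rm A}=\{i\}$, [1, Theorem 1] gives $\Gamma_i=2X(i,i)=2d_i$. Our problem is to determine how large $\Gamma/D$ can be in general.

## III. Characterization of Maximally Disruptive Mobile Attacks

### A. Exact expression of the impact

Let $X^{1/2}KX^{1/2}$ have eigenvalues $\mu_1\ge\dots\ge\mu_n>0$ and orthonormal eigenvectors $v_l$. The vectors $\phi_l:=X^{1/2}v_l$ satisfy

$$\sum_l\phi_l\phi_l^\top=X,\qquad \sum_l\mu_l^{-1}\phi_l\phi_l^\top=K^{-1},\qquad \phi_l^\top K\phi_l=\mu_l. \tag{2}$$

Solving (1) gives

$$y(t)=Xa(t)-\int_0^tg(\tau)a(t-\tau)\,d\tau,\qquad g(t):=\sum_l\mu_le^{-\mu_lt}\phi_l\phi_l^\top . \tag{3}$$

The usual duality argument for peak gains yields the next lemma.

**Lemma 1.** We have

$$\Gamma_i=\max_{j\in\Omega_{\rm A}}X(i,j)+L_i,\qquad L_i:=\int_0^\infty\max_{j\in\Omega_{\rm A}}|g_{ij}(t)|\,dt .$$

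This value is approached by piecewise constant attacks that act on one node at a time. Every stationary attack satisfies $|y_i(t)|\le2D$ at every node.

*Proof.* The upper bound on $\Gamma_i$ follows from (3). Conversely, fix $T$. At time $T-\tau$, attack a node $j$ maximizing $|g_{ij}(\tau)|$, with sign opposite to $g_{ij}(\tau)$. At time $T$, inject $+1$ at a node maximizing $X(i,j)$. The functions $g_{ij}$ are entire, so finitely many switches suffice. Now let $T\to\infty$.

For the last claim, (2) and the Cauchy–Schwarz inequality give $X(i,j)+\int_0^\infty|g_{ij}|\,dt\le X(i,j)+\sqrt{d_id_j}\le2D$. Multiply by $\sup_t|a_j(t)|$ and sum over $j$. □

Mobility thus places the maximum over nodes inside the time integral. For the rest of this section, we fix $i$ and estimate $L_i$.

### B. Reduction to a resistor network

For $\lambda\in\mathbb C\setminus(-\infty,0)$, define

$$G_\lambda:=(X^{-1}+\lambda K)^{-1}=\sum_l\frac{\phi_l\phi_l^\top}{1+\lambda\mu_l},$$

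$$W_\lambda:=-\lambda\,\partial_\lambda G_\lambda=\lambda G_\lambda KG_\lambda=\sum_l\psi(\lambda\mu_l)\phi_l\phi_l^\top,$$

where $\psi(z):=z/(1+z)^2$.

For real $\lambda=r\ge0$, these matrices have an electrical meaning. Regard lengths as resistances, ground the substation, and connect each node $k$ to ground through a shunt conductance $rK_k$. Then $G_r(p,q)$ is the potential at $p$ produced by a unit current injected at $q$. In particular, $G_r$ and $W_r$ have nonnegative entries. The following lemma bounds the sign-changing response by these nonnegative quantities.

**Lemma 2.** There is an absolute constant $c_0$ such that

$$L_i\le c_0\int_0^\infty\max_{j\in\Omega_{\rm A}}\big[W_r(i,i)\,W_r(i,j)\,W_r(j,j)\big]^{1/3}\,\frac{dr}{r}.$$

*Proof.* Put $\iota:=\sqrt{-1}$, $\theta:=\sqrt3\in(\pi/2,\pi)$, and $\chi(z):=e^z-(1+z)^{-1}$. Let $\mathcal C$ consist of the rays $\arg s=\pm\theta$, traversed upward. For $\mu,t>0$,

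$$\mu te^{-\mu t}=\frac1{2\pi\iota}\int_{\mathcal C}\chi(st)\frac{\mu}{(s+\mu)^2}\,ds .$$

Indeed, closing the contour to the left evaluates the exponential term by its residue at $-\mu$. Closing it to the right shows that the rational term contributes zero.

Since $\mu/(s+\mu)^2=\psi(\mu/s)/s$, summing over the modes and using conjugate symmetry gives

$$t|g_{ij}(t)|\le\frac1\pi\int_0^\infty|\chi(te^{\iota\theta}/r)|\,|W_{re^{\iota\theta}}(i,j)|\,\frac{dr}r .$$

We have $|\chi(\tau e^{\iota\theta})|=O(\min\{\tau,1/\tau\})$. Maximizing over $j$ and integrating against $dt/t$ therefore yields

$$L_i\le c_1\int_0^\infty\max_{j\in\Omega_{\rm A}}|W_{re^{\iota\theta}}(i,j)|\,\frac{dr}r \tag{4}$$

with an absolute constant $c_1$.

It remains to return to the real axis. Fix $j$ and $r$, and put

$$f(z):=W_{re^z}(i,j),\qquad B(r):=\sqrt{W_r(i,i)W_r(j,j)}.$$

The function $f$ is holomorphic near the disc $|z|\le3$. For $u>0$, real $\xi$, and $|\beta|<\pi$, we have $\psi(ue^\xi)\le e^{|\xi|}\psi(u)$ and $|1+ue^{\iota\beta}|\ge(1+u)\cos(\beta/2)$. With $c_2:=e^3/\cos^2(3/2)$, these bounds and the Cauchy–Schwarz inequality give

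$$|f(z)|\le c_2B(r)\quad(|z|\le3),\qquad B(r)\le e^3B(re^\xi)\quad(|\xi|\le3). \tag{5}$$

Let $\omega$ be the harmonic measure of the upper half of this disc, seen from $\iota\theta$. The diameter subtends the angle $2\pi/3$ at that point, so its measure is $(2/\pi)(2\pi/3)-1=1/3$. By comparison with the half-plane, $\omega$ has density at most $1/(\pi\theta)$ on the diameter. Subharmonicity of $\ln|f|$ gives

$$\ln|f(\iota\theta)|\le\tfrac23\ln\big(c_2B(r)\big)+\int_{-3}^3\ln\big(f(\xi)^{1/3}\big)\,3\,d\omega(\xi).$$

By Jensen's inequality and (5),

$$|f(\iota\theta)|\le c_3\int_{-3}^3B(re^\xi)^{2/3}\,W_{re^\xi}(i,j)^{1/3}\,d\xi$$

with an absolute constant $c_3$. Insert this in (4), move the maximum inside the $\xi$-integral, and exchange the integrals. The claim follows with $c_0=6c_1c_3$. □

### C. Estimates on the tree

We now regard each line as a continuous segment and allow extra dead-end wires without shunts. Neither change affects the potentials at existing points. The definitions of $G_r$ and $W_r$ extend to all points by treating them as nodes of zero gain. Omitting the subscript $r$, we have

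$$W(p,q)=\sum_{k\in\Omega_{\rm L}}rK_k\,G(p,k)G(q,k). \tag{6}$$

For $p\ne0$, define

$$H(p):=G(i,p)/G(p,p)>0,$$

which is the potential at $i$ when $p$ is held at potential one.

**Lemma 3.** For points $p,q,k\ne0$, the following hold.

(a) $0\le G(q,q)-G(p,q)\le d(p,q)$, and $G(q,q)\le d(0,q)$.

(b) $G(p,q)G(q,k)\le G(p,k)G(q,q)$, with equality if $q\in[p,k]$.

(c) If $d(p,q)\le G(q,q)/4$, then $G(p,p)\le\frac54G(q,q)$, $G(p,k)\ge\frac34G(q,k)$, and $H(p)\le\frac43H(q)$.

(d) If $\delta$ is the distance from $p$ to $[i,k]$, then

$$G(i,k)-H(p)G(p,k)\ge\frac{\delta}{\delta+G(p,p)}\,G(i,k).$$

*Proof.* (a) The potential is largest at the injection point, and no line carries more than the injected unit current.

(b) The function $G(\cdot,k)-G(\cdot,q)G(q,k)/G(q,q)$ is the potential of a unit injection at $k$ when $q$ is also grounded. It is nonnegative, and it vanishes at points that $q$ separates from $k$.

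(c) Part (a) gives the first inequality, as well as $G(p,q)\ge\frac34G(q,q)$. The second then follows from (b). So does the third, because $H(p)G(p,q)\le G(i,q)$.

(d) The case $\delta=0$ follows from (b). Otherwise, let $b$ be the point of $[i,k]$ nearest to $p$. It lies on $[i,k]$, $[i,p]$, and $[p,k]$. By the equality case of (b), the left side equals $G(i,k)R/G(p,p)$, where

$$R:=G(p,p)-G(p,b)^2/G(b,b)$$

is the resistance from $p$ to ground when $b$ is also grounded.

By Dirichlet's principle, $1/R$ is the least power dissipated by a potential equal to $1$ at $p$ and to $0$ at $b$ and the substation. Let $f_1:=G(\cdot,p)/G(p,p)$. Let $f_2$ decrease linearly from $1$ to $0$ along $[p,b]$ and be locally constant elsewhere. The potential $\min\{f_1,f_2\}$ is admissible. Its line losses are at most those of $f_1$ and $f_2$ together, and its shunt losses are at most those of $f_1$. Hence $1/R\le1/G(p,p)+1/\delta$, which proves (d). □

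Let $S$ be the smallest subtree containing $0$, $i$, and $\Omega_{\rm A}$. Its total length $\Lambda_i$ satisfies $d_i\le\Lambda_i\le\Lambda$.

The next lemma is the central step. If a node weakly coupled to $i$ contributes to $W$, then $H$ must be falling along a proportionate length of wire. Since $H$ is monotone in $r$, each piece of wire can account for only a bounded total contribution.

**Lemma 4.** For every $\eta>0$ there is a function $P(r)\ge0$ such that

$$\int_0^\infty P(r)\frac{dr}r\le9\Lambda_i\sqrt\eta$$

and

$$W_r(i,j)\le750\sqrt{H_r(j)}\,P(r)\quad\text{whenever }j\in\Omega_{\rm A}\text{ and }H_r(j)<\eta .$$

*Proof. Step 1: an enlarged tree.* Orient $S$ away from $i$ and partition its lines into directed paths as follows. Each line leaving $i$ starts a path. A path that enters a node with outgoing lines continues along one that begins a longest directed route, and the other outgoing lines start new paths.

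At the end of each path that does not end at the substation, attach a dead-end wire as long as that path. At $i$, attach a wire of length $\Lambda_i$. The union $S^*$ of $S$ and these wires has length at most $3\Lambda_i$ and does not depend on $r$.

*Step 2: definition of $P$.* By (6),

$$-r\partial_rH(p)=\sum_krK_kF_k(p),\qquad F_k(p):=\frac{G(p,k)\,[G(i,k)-H(p)G(p,k)]}{G(p,p)} .$$

Lemma 3(b) gives $F_k\ge0$, so $H(p)$ is nonincreasing in $r$. Set

$$P(r):=\sum_krK_k\int_{\{p\in S^*:\,H(p)<2\eta\}}\frac{F_k(p)}{\sqrt{H(p)}}\,dp .$$

Integrating first in $r$ gives

$$\int_0^\infty P(r)\frac{dr}r\le3\Lambda_i\int_0^{2\eta}h^{-1/2}dh\le9\Lambda_i\sqrt\eta .$$

*Step 3: a segment for each shunt.* Fix $r$, a node $j\in\Omega_{\rm A}$ with $H(j)<\eta$, and any $k\in\Omega_{\rm L}$. We find a point $q\in S$ and a segment $\sigma\subset S^*$ such that, with $\gamma:=G(q,q)$:

(i) $H(q)\le\frac43H(j)$ and $G(q,k)\ge G(j,k)$;

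(ii) $\sigma$ has length $\gamma/16$, lies within distance $\gamma/4$ of $q$, and has distance at least $\gamma/16$ from $[i,k]$.

Let $b$ be the point of $[i,k]$ nearest to $j$. Then $[b,j]\subseteq[i,j]\subseteq S$. If $d(j,b)\ge G(j,j)/4$, take $q=j$, and let $\sigma$ be the part of $[j,b]$ within distance $\gamma/16$ of $j$. Both conditions hold.

Otherwise, define $q$ by $S\cap[i,k]=[i,q]$. Then $b\in[i,q]$ and $q\in[j,k]$, so Lemma 3(a)–(c) gives

$$H(q)=H(b)\frac{G(b,q)}{G(q,q)}\le\tfrac43H(j),\qquad G(j,k)=\frac{G(j,q)}{G(q,q)}G(q,k)\le G(q,k).$$

This is (i). For (ii), it suffices to find a segment of $S^*$ of length $\gamma/8$ that starts on $[i,q]$ within distance $\gamma/8$ of $q$ and has no other point on $[i,k]$. Its outer half is then $\sigma$.

If $d(i,q)\le\gamma/8$, use the wire at $i$, whose length is $\Lambda_i\ge d(0,q)\ge\gamma$.

If not, take $u\in[i,q]$ with $d(u,q)=\gamma/8$. Consider the path of Step 1 that contains an initial piece of $[u,q]$. By its construction, it has length at least $\gamma/8$. Follow it from $u$, and then follow its wire. This route leaves $[u,q]$ at some point $w$, possibly $q$, and never meets $[i,k]$ again. If the path has a wire, the whole wire lies beyond $w$. If the path ends at the substation, the remaining length is $d(w,0)\ge d(q,0)-\gamma/8\ge7\gamma/8$. In both cases the required segment exists.

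*Step 4: summation.* For $p\in\sigma$, conditions (i), (ii) and Lemma 3(c), (d) give

$$H(p)\le\tfrac{16}9H(j)<2\eta,\qquad F_k(p)\ge\frac34G(j,k)\cdot\frac{G(i,k)}{21}\cdot\frac4{5\gamma}=\frac{G(i,k)G(j,k)}{35\gamma}.$$

Therefore

$$\int_\sigma\frac{F_k(p)}{\sqrt{H(p)}}\,dp\ge\frac3{2240}\,\frac{G(i,k)G(j,k)}{\sqrt{H(j)}} .$$

Multiply by $rK_k$, sum over $k$, and use (6) and $2240/3<750$. □

### D. The depth–length law

**Theorem 1.** There is an absolute constant $c$ such that, for system (1) on any feeder, with any positive gains and any compromised set,

$$\Gamma_i\le c\sqrt{d_i\Lambda_i}\qquad\text{for all }i\in\Omega_{\rm L}.$$

In particular, $\Gamma\le c\sqrt{D\Lambda}$.

*Proof.* Fix $\eta>0$, and take $P$ from Lemma 4. Lemma 3(b) gives $H(j)G(j,k)\le G(i,k)$ for all $k$. By (6),

$$W(j,j)\le W(i,j)/H(j),\qquad W(i,j)\le W(i,i)/H(j).$$

Let $\Pi_j:=W(i,i)W(i,j)W(j,j)$, so that $\Pi_j\le W(i,i)W(i,j)^2/H(j)$. If $H(j)\ge\eta$, then $\Pi_j\le(W(i,i)/\eta)^3$. If $H(j)<\eta$, then Lemma 4 gives $\Pi_j\le(W(i,i)/\eta)(750\sqrt\eta\,P)^2$. Hence

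$$\max_{j\in\Omega_{\rm A}}\Pi_j^{1/3}\le W(i,i)/\eta+750\sqrt\eta\,P .$$

Since $\int_0^\infty W_r(i,i)\,dr/r=G_0(i,i)=d_i$, Lemmas 2 and 4 yield

$$L_i\le c_0\,(d_i/\eta+6750\,\eta\Lambda_i).$$

Minimizing over $\eta$ gives $L_i\le165\,c_0\sqrt{d_i\Lambda_i}$. Finally, $\Gamma_i\le d_i+L_i$ by Lemma 1, and $d_i\le\Lambda_i$. □

A feeder with $\ell$ terminal consumer nodes has $\Lambda\le\ell D$, and hence $\Gamma\le c\sqrt\ell\,D$. On a line feeder the impact is $O(D)$, however many inverters there are and however they are tuned. Unbounded amplification requires branching. Note also that branches containing neither $i$ nor a compromised node do not enter $\Lambda_i$, although their inverters affect the dynamics.

## IV. Exact Order of the Worst-Case Impact

We next account for the number of compromised nodes and the spread of the gains.

**Lemma 5.** We have $\Gamma\le\alpha D$, where

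$$\alpha:=1+\sqrt{\min\Big\{m,\ \frac{2+\ln(4n\kappa)}{e}\Big\}}. \tag{7}$$

*Proof.* The matrix $g(t)$ is positive semidefinite, and $\int_0^\infty g_{jj}\,dt=d_j$. Hence $|g_{ij}|\le\sqrt{g_{ii}g_{jj}}$, and the Cauchy–Schwarz inequality gives

$$L_i^2\le D\int_0^\infty\max_{j\in\Omega_{\rm A}}g_{jj}(t)\,dt .$$

The integral is at most $mD$. Also, $\mu_1\le\operatorname{tr}(KX)\le nK_{\max}D$, so (2) and (3) imply

$$g_{jj}(t)\le\min\Big\{nK_{\max}D^2,\ \frac D{et},\ \frac4{e^2K_{\min}t^2}\Big\}.$$

Use these three bounds in turn, changing at $t=1/(enK_{\max}D)$ and at $t=4/(eK_{\min}D)$. The integral is then at most $(D/e)(2+\ln(4n\kappa))$. Lemma 1 completes the proof. □

The matching example is a *comb*. Fix an integer $N\ge2$ and put $\delta:=N^{-1/2}$. The trunk is $0,b_1,\dots,b_N$. Its first line has length $\delta$, and its other lines have length $\delta^2$. A lateral of length $1$ joins $b_k$ to a compromised node $j_k$. Trunk nodes have gain $1$, and $j_k$ has gain

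$$A_k:=N\,10^{N+1-k}.$$

We observe $i=b_N$, for which $d_i=1+\delta-\delta^2\in(1,5/4]$.

To limit the gain ratio to a prescribed $\kappa\ge1$, write $A_k$ as a sum of $\lceil A_k/\lfloor\kappa\rfloor\rceil$ integers in $[1,\kappa]$. Keep one of them as the gain of $j_k$. Assign each of the others to a new, uncompromised node joined to $j_k$ by a line of length $\varepsilon$. The resulting feeder has at most $2N+3N10^N/\kappa$ consumer nodes.

**Lemma 6.** For sufficiently small $\varepsilon$, this feeder satisfies $D\le5/2$, $\Lambda\le ND$, and $\Gamma_i\ge\sqrt N/15$.

*Proof.* As $\varepsilon\to0$, we have $D\to1+d_i$ and $\Lambda\to N+d_i<N(1+d_i)$. This gives the first two claims.

Put $r_k:=1/A_k$ for $k\le N$ and $r_{N+1}:=10r_N$. The modal expansions give $G_r=\int_0^\infty e^{-u}\int_{ur}^\infty g(t)\,dt\,du$. Thus

$$\sum_{k=1}^N\big[G_{r_k}(i,j_k)-G_{r_{k+1}}(i,j_k)\big]=\int_0^\infty e^{-u}\sum_{k=1}^N\int_{ur_k}^{ur_{k+1}}g_{ij_k}(t)\,dt\,du\le L_i. \tag{8}$$

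An added node of gain $K'$ acts as a shunt $rK'/(1+\varepsilon rK')$. The left side of (8) therefore converges, as $\varepsilon\to0$, to its value on the original comb. It suffices to show that each term there exceeds $\delta/15$.

Take $r=r_k$ and inject a unit current at $i$. All potentials are at most $5/4$. The trunk shunts total at most $1/10$, and the shunts at $j_{k+1},\dots,j_N$ total at most $1/9$. Together these shunts draw less than half of the current. At least half therefore enters, at $b_k$, the subnetwork on $0,b_1,j_1,\dots,b_k,j_k$.

Let $Y_l$ be the conductance from $b_l$ to ground within the subnetwork on $0,b_1,j_1,\dots,b_l,j_l$. Each lateral and each trunk shunt has conductance at most $1$, so

$$Y_1\le2+\frac1\delta,\qquad Y_{l+1}\le2+\frac{Y_l}{1+\delta^2Y_l}.$$

Induction gives $Y_l\le3/\delta$, because

$$\frac{3/\delta}{1+3\delta}=\frac3\delta-\frac9{1+3\delta}\le\frac3\delta-2 .$$

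Consequently $G_{r_k}(i,b_k)\ge\delta/6$.

Finally, $G_r(i,j_k)=G_r(i,b_k)/(1+rA_k)$, and $G_r(i,b_k)$ is nonincreasing in $r$. The $k$th term of (8) is thus at least $(\frac12-\frac1{11})\frac\delta6=\frac{3\delta}{44}>\frac\delta{15}$. □

**Theorem 2.** Let $1\le m\le n$ be integers, let $\rho,\kappa\ge1$, and put

$$M:=\min\{m,\ \rho,\ 1+\ln(n\kappa)\}.$$

Consider all instances of (1) with at most $n$ consumer nodes, at most $m$ compromised nodes, $\Lambda\le\rho D$, and gain ratio at most $\kappa$. Over these instances,

$$\frac{\sqrt M}{200}\le\sup\frac\Gamma D\le\max\{c,3\}\,\sqrt M .$$

*Proof.* Theorem 1 gives $\Gamma/D\le c\sqrt\rho$. Lemma 5 gives $\Gamma/D\le3\sqrt{\min\{m,1+\ln(n\kappa)\}}$.

For the lower bound, if $M<20$, use a single line, for which $\Gamma/D=2$. Otherwise use Lemma 6 with $N=\lfloor M/10\rfloor\ge M/20$. Then $N\le\min\{m,\rho,n/10\}$ and $5N\le\ln(n\kappa)$. It follows that $6N10^N\le60^N\le e^{5N}\le n\kappa$, so the feeder has at most $n/5+n/2$ consumer nodes. It is therefore admissible, and

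$$\frac\Gamma D\ge\frac{2\sqrt N}{75}\ge\frac{\sqrt M}{200}.\qquad\square$$

Bounding any one of the three quantities in $M$ preserves the depth criterion up to a constant. If all three may be large, the criterion fails. Taking $M=\rho$ also shows that the order $\sqrt{D\Lambda}$ in Theorem 1 cannot be improved.

## V. Consequences for Network Planning

Suppose now that every consumer node may be compromised. With voltage tolerance $\bar y$, a plan is secure exactly when $C_0\Gamma\le\bar y$ on each feeder.

### A. Given gains

Let $\mathrm{MILP}(\beta)$ denote the planning program of [1, Sec. IV] with the security constraint $\beta C_0d_i\le\bar y$ for all $i$. This constraint is linear in the path variables of that program. The stationary requirement is $\beta=2$.

**Corollary 1.** Compute $\alpha$ from (7) for the whole network, with $m=n$. Every feasible plan of $\mathrm{MILP}(\alpha)$ is secure against mobile attacks. The least cost of a secure plan lies between the optimal values of $\mathrm{MILP}(2)$ and $\mathrm{MILP}(\alpha)$, where an infeasible problem has value $+\infty$.

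*Proof.* On each feeder, attacking a deepest node gives $\Gamma\ge2D$, and Lemma 5 gives $\Gamma\le\alpha D$. □

By Theorem 2, no valid margin depending only on $n$ and $\kappa$ has smaller order. Depth can also rank two plans incorrectly.

*Example.* In the network of Lemma 6, replace each lateral by a line of length $3$ from the substation to $j_k$. The new plan is deeper and uses more conductor. For small $\varepsilon$, each of its feeders has total length at most $4$, so Theorem 1 gives $\Gamma\le4c$. The cheaper and shallower comb has $\Gamma\ge\sqrt N/15$, which is worse by an arbitrarily large factor. This holds even for $\kappa=1$.

### B. Tunable gains

When the gains are widely separated, the impact has a closed form.

**Lemma 7.** Number the consumer nodes $1,\dots,n$ in any order and set $K_j=\varepsilon^j$. Let $X=UU^\top$ be the Cholesky factorization, with $U$ lower triangular. Then

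$$\lim_{\varepsilon\to0}L_i=\sum_l|U_{il}|\max_{j\in\Omega_{\rm A}}|U_{jl}| .$$

*Proof.* The Courant–Fischer theorem gives $\lambda_{\min}(X)\varepsilon^l\le\mu_l\le\lambda_{\max}(X)\varepsilon^l$. By (2), $\phi_l(j)^2\le\mu_l/\varepsilon^j\to0$ for $j<l$. The matrix $\Phi=[\phi_1,\dots,\phi_n]$ satisfies $\Phi\Phi^\top=X$, and all its limit points are lower triangular. Hence it converges to $U$ up to column signs.

On the interval $[\varepsilon^{-l+1/2},\varepsilon^{-l-1/2}]$, the density $\mu_le^{-\mu_lt}$ has mass tending to one. These intervals have disjoint interiors, so the modes in (3) contribute separately to $L_i$ in the limit. □

**Theorem 3.** Let $\Omega_{\rm A}=\Omega_{\rm L}$. Number the nodes so that each precedes its descendants, and set $K_j=\varepsilon^j$. Then $\Gamma_i\to2d_i$ for every $i$ as $\varepsilon\to0$. Consequently, $\inf_K\Gamma=2D$ on every feeder.

*Proof.* Let $x_l$ be the length of the line feeding node $l$. For this numbering, $U_{jl}=\sqrt{x_l}$ if $l\in[0,j]$, and $U_{jl}=0$ otherwise. Lemma 7 gives $L_i\to\sum_{l\in[0,i]\cap\Omega_{\rm L}}x_l=d_i$, so $\Gamma_i\to2d_i$ by Lemma 1. For any gains, attacking node $i$ alone gives $\Gamma_i\ge2d_i$. □

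Thus every plan that meets the stationary constraint strictly can be secured by tuning alone, provided that the gain ratio is unrestricted.

## VI. Numerical Examples

The values below follow from the preceding formulas and involve no simulation.

### A. A branching feeder

Join the substation to a hub, and the hub to $\ell$ terminal nodes, using lines of unit length. Let all consumer nodes be compromised. The worst stationary impact is $2D=4$.

In Lemma 7, number the terminal nodes first, with $i$ last among them, and number the hub last. After $l-1$ terminal nodes are eliminated, the Schur complement of $X$ has entries $1/l$, except for the remaining terminal diagonal entries, which are $1+1/l$. Column $l<\ell$ therefore contributes $1/l$ to $L_i$, and column $\ell$ contributes $1+1/\ell$. Hence

$$\Gamma_i\to3+\sum_{l=1}^{\ell}\frac1l .$$

This is $4.5$ for $\ell=2$ and exceeds $6$ for $\ell=11$. Numbering the hub first restores the limit $4$.

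For $\ell=2$, the attack has three steps:

1. Hold $a_i=-1$ until $Q_i$ settles at $1$.
2. Move the withdrawal to the other terminal node. Its faster inverter settles at $1/2$ before $Q_i$ changes appreciably.
3. Return to $i$ and inject $+1$, which gives $y_i\approx2(1+1)+1/2=4.5$.

### B. The 54-node benchmark

The benchmark in [1] has 50 consumer nodes. Formula (7) gives $\alpha<2.64$ for identical gains and $\alpha<3.10$ for $\kappa\le100$. Against a mobile attacker, every radial plan therefore retains at least 75% and 64%, respectively, of its tolerable stationary attack power.

## VII. Conclusion

In the linearized radial model with integral control and a uniform resistance-to-reactance ratio, depth alone does not bound the impact of a movable attack budget. The geometric mean of depth and total length does, independently of the gains and the number of nodes. We have also determined the exact worst-case order under limits on network size, compromised nodes, total length, and gain ratio. An explicit planning margin or a suitable ordering of the gains restores security.

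Several limitations remain. The constant produced by the proof of Theorem 1 is large, so (7) is the bound to use for networks of ordinary size. The best constant is unknown even for line feeders. The extremal combs need $n\kappa$ exponential in the number of laterals, and Lemma 5 shows that this is unavoidable. Inverter saturation, limits on the switching rate, and meshed networks are not covered.
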